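# Loss of the percolation threshold through strong synaptic loops in Cauchy networks of spiking neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the percolation threshold of Cauchy-coupled, excitable quadratic integrate-and-fire neurons extends beyond fully independent synaptic weights. The neurons are noise-free, interact through instantaneous pulses and have no refractory period. We construct networks in which an arbitrarily small, fixed fraction $\epsilon$ of the suprathreshold synapses forms three-neuron loops of equal weights, while every row and every column of the coupling matrix still consists of independent Cauchy variables. The white-noise mean-field theory and the reproduction number $R_0$ are unchanged. Nevertheless, we prove that the threshold is zero. At every coupling strength and every excitatory-inhibitory imbalance, one spike ignites a positive fraction of the $N$ neurons with a probability that stays positive as $N\to\infty$. For weak coupling this probability is $\exp[-(3+o(1))/(8\epsilon R_0^2)]$. The ignited network fires forever at a mean rate of order $\log N$, the largest order possible when the weights within each column are independent.

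## 1 Introduction

Mean-field theories of spiking networks describe the connectivity through the statistics of the synapses of one typical neuron [1]. Measured synaptic strengths are broadly distributed, and the strong connections are also more clustered than the weak ones [2]. A single-neuron description can incorporate the first property, but it does not see the second.

Kuśmierz, Ogawa and Toyoizumi [3] found that independent Cauchy weights produce a percolation transition from quiescence to self-sustained activity. Tönjes, Zheng, Cui and Lindner [4] located this transition for quadratic integrate-and-fire (QIF) neurons in two ways. A white-noise theory, built on the incoming weights of a neuron, predicts that quiescence loses stability at a heterogeneity $\sigma_p$. At the same point, the mean number $R_0$ of outgoing suprathreshold synapses reaches one.

Kojima [5] obtained a corresponding transition for rate units with temporal filtering. In that model the critical coupling can vanish if the activation thresholds extend down to zero. Touboul [6] discusses heavy-tailed networks from the viewpoint of random trees, and Sherf et al. [7] develop a mean-field theory for motif correlations. We know of no earlier result on whether the percolation threshold of spiking Cauchy networks survives weak clustering.

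Here we show that in the QIF model it does not, even if the incoming and the outgoing weights of each neuron keep exactly the statistics assumed in [4]. A three-neuron loop of large weight $L$ is a pacemaker with a rate proportional to $L$. It can therefore recruit neurons through synapses as weak as $1/L$, and the number of these is again proportional to $L$. Loop weights occur with frequency $dL/L^2$, so the mean number of recruits diverges like $\int dL/L$.

Loops are known to sustain activity in excitable systems [8, 9]. The divergence resembles the loss of the epidemic threshold on networks with power-law degrees [10, 11], where hubs act as long-lived reservoirs. Epidemic models, however, are monotone. Here every new spike is also sent through of order $N$ inhibitory synapses, and a synchronous volley can prevent a loop from starting. Most of our work goes into controlling these effects in the finite network with frozen weights, for all times and without a mean-field approximation.

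The paper is organized as follows. In Sec. 2 we define the networks and state the results. Sec. 3 treats single neurons and single loops. In Sec. 4 we show that a large avalanche is unlikely to stop before it becomes macroscopic, and then determine the probability that it becomes large. Sec. 5 summarizes the results and their limitations.

## 2 Models, measures, and results

### 2.1 Models

The membrane potentials of $N\ge3$ neurons obey

$$\dot v_\ell=v_\ell^2-1+z_\ell(t),\qquad z_\ell=\sum_{m\ne\ell}J_{\ell m}x_m. \tag{1}$$

The spike train $x_m$ has a unit $\delta$-pulse whenever $v_m$ reaches $+\infty$ and is reset to $-\infty$. A pulse received at that instant has no effect. We write $x_m(I)$ for the number of spikes in an interval $I$.

This is the noise-free model of [4] with excitation parameter $a_0=-1$. Any $a_0<0$ reduces to it by rescaling. The resting potential is $-1$ and the saddle is $+1$, so a synapse is suprathreshold if its weight exceeds 2. For independent Cauchy weights $\mathcal C(\mu/N,\sigma/N)$, with imbalance $\mu$ and heterogeneity $\sigma$, the results of [4] read

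$$R_0=\frac{\sigma}{2\pi},\qquad \sigma_p=2\pi .$$

For $\mu\le0$ and $\sigma<\sigma_p$, the only stationary rate of the white-noise theory is zero.

To introduce loops, regard a Cauchy weight as the value at time $1/N$ of a Lévy process with jump intensity $(\sigma/\pi)\,dw/w^2$. Mark each jump larger than 2 with probability $\epsilon$, and put

$$\lambda=\epsilon\sigma/\pi,\qquad q=\lambda/2=\epsilon R_0 .$$

The weight splits into two independent parts: the sum of the marked jumps, and a remainder $B$. The first part is nonzero with probability at most $q/N$. Independence and the Cauchy tail give

$$P(|B|>w)\le \frac{C}{Nw}\qquad(w>0). \tag{2}$$

Constants $c,C$ may depend on $\mu,\sigma,\epsilon$, but never on $N$.

We draw independent *background weights* $B_{\ell m}$ with the law of $B$, and set $B_{\ell\ell}=0$. Independently, each directed triangle of neurons carries a Poisson process of *loops*, whose weights have intensity

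$$\frac{\lambda}{N(N-2)}\,\frac{dL}{L^2},\qquad L>2 .$$

This is a weighted version of a random graph with triangles [12, 13]. The coupling is

$$J_{\ell m}=B_{\ell m}+\sum_{\text{loops containing }m\to\ell}L. \tag{3}$$

A synapse lies in $N-2$ directed triangles, so the sum restores the law of the marked jumps. A directed triangle contains only one input and one output of each of its neurons. Hence **every row and every column of $J$ consists of independent $\mathcal C(\mu/N,\sigma/N)$ weights**, and both calculations of $\sigma_p$ in [4] are blind to $\epsilon$. For $\epsilon=0$ all weights are independent.

### 2.2 Avalanche size and firing rate

All neurons are at rest for $t<0$. At $t=0$ neuron 1 emits a spike and is reset. Let $F$ be the number of neurons that ever fire. Let $\underline r$ and $\overline r$ be the lower and upper limits of $(NT)^{-1}\sum_\ell x_\ell([0,T])$ as $T\to\infty$ at fixed $N$.

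**Theorem 1.** *Let $\mu\in\mathbb R$, $\sigma>0$ and $0<\epsilon\le1$. There are $c,C>0$ with the following properties.*

*(i) For all $n$ and $N$, $\;P(n\le F\le cN)\le Cn^{-1/20}$. Moreover, $P(F>cN,\ \underline r<c\log N)\to0$ as $N\to\infty$.*

*(ii) Let $p_-$ and $p_+$ be the lower and upper limits, as $N\to\infty$, of the ignition probability $P(F>cN,\ \underline r\ge c\log N)$. Then $p_->0$.*

*(iii) As $\sigma\to0$ with $\mu$ and $\epsilon$ fixed,*

$$\log p_\pm=-\frac{3+o(1)}{8\epsilon R_0^2}. \tag{4}$$

*In contrast, for $\epsilon=0$ and $\sigma<\sigma_p$, $F$ is bounded in probability as $N\to\infty$.*

No other dependence between the columns can produce a larger order of the firing rate.

**Theorem 2.** *Suppose that each column of $J$ consists of independent $\mathcal C(\mu/N,\sigma/N)$ weights, with arbitrary dependence between columns. For any initial state, which may depend on $J$, the ratio $\overline r/\log N$ is bounded in probability.*

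Theorem 2 is proved in Appendix B.

## 3 Single neurons and single loops

### 3.1 Criteria for firing

The substitution $v=-\dot u/u$ turns the QIF equation into

$$\ddot u=(1-z)u. \tag{5}$$

Spikes are zeros of $u$, and rest corresponds to $u=e^t$. The following criteria are forms of classical oscillation theory and of Lyapunov's inequality [14].

Put $\|\varphi\|^2=\int(\dot\varphi^2+\varphi^2)\,dt$ and $\langle z,\varphi^2\rangle=\int z\varphi^2\,dt$. Let $|z|(I)$ be the total variation of the input in $I$, and $z^+$ its excitatory part. We measure inputs by the norm

$$[z]=\inf\{a+b/2:\ a,b\ge0,\ |z|(I)\le a|I|+b\text{ for all intervals }I\}.$$

A single spike has norm $1/2$, and $|z|(I)\le2[z]$ if $|I|\le1$. Applying the defining bound to the level sets of $\varphi^2$ gives $\langle|z|,\varphi^2\rangle\le a\int\varphi^2+b\int|\varphi\dot\varphi|$, and therefore

$$\langle |z|,\varphi^2\rangle\le[z]\,\|\varphi\|^2. \tag{6}$$

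**Lemma 1.** *Consider a neuron that starts at rest.*

*(a) Before its first spike, and between any two consecutive spikes, it receives an input with $[z^+]\ge1$. If $[z]<1$, then $v\le1$ at all times.*

*(b) It fires if $\langle z,\varphi^2\rangle>\|\varphi\|^2$ for some compactly supported $\varphi$.*

*(c) It fires at most $1+\frac12\sqrt{|I|\,z^+(I)}$ times in an interval $I$.*

*Part (c), and the statement in (a) about consecutive spikes, hold for any initial state.*

*Proof.* Let $\varphi=u$ between two consecutive spikes, or before the first, and $\varphi=0$ elsewhere. Integrating Eq. (5) by parts gives $\langle z,\varphi^2\rangle=\|\varphi\|^2$. With Eq. (6) this proves the first part of (a). If $v$ ever exceeded 1, the neuron would fire even with its input switched off at that time. This proves the second part.

On an interspike interval of length $\tau$ we have $\int\dot\varphi^2\ge4\max\varphi^2/\tau$. The interval therefore contains excitatory input of at least $4/\tau$. Summation and the Cauchy–Schwarz inequality give (c).

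If the neuron never fires, integration by parts gives $\|\varphi\|^2-\langle z,\varphi^2\rangle=\int(\dot\varphi+v\varphi)^2\,dt\ge0$. This proves (b). ∎

We use (b) with the function $\varphi_T$ that equals 1 on $[0,T]$ and falls linearly to zero within one time unit on either side. For any spike train,

$$\frac{\langle x,\varphi_T^2\rangle}{\|\varphi_T\|^2}\ge\frac{x([0,T])}{T+3}. \tag{7}$$

Suppose next that each neuron of a group receives spikes from the group through weights of absolute sum at most $\Sigma$, and further input of variation at most $V$ in $I$. By (c), the largest spike count $\nu$ in $I$ satisfies $\nu\le1+\frac12\sqrt{|I|(\Sigma\nu+V)}$. Consequently,

$$\nu\le2+|I|\Sigma/4+\sqrt{|I|V}. \tag{8}$$

In particular, spikes cannot accumulate in finite time, and Eq. (1) is well defined.

### 3.2 Emergence of a pacemaker

**Lemma 2.** *For $0<\delta\le1/100$ there is $\eta\in(0,1)$ with the following property. Let three neurons, initially at rest, form a loop of weight $L\ge1/\eta$. Suppose that the remaining input of each has variation at most $\eta L$ in every interval of length $1/L$. Suppose also that, just before the first spike in the loop, the other two neurons have $v\le1$. Then each of the three spike trains satisfies*

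$$\liminf_{T\to\infty}\frac{x([0,T])}{T}\ge\Big(\frac29-\delta\Big)L,\qquad [x]\le\Big(\frac29+\delta\Big)L .$$

*Proof.* Measure time in units of $1/L$ and voltage in units of $L$. The loop pulses then have size one. Between them $\dot v=v^2+\tilde z$, where $\tilde z$ includes the constant $-L^{-2}$ and has variation at most $2\eta$ in each unit interval.

Below $-\sqrt{2\eta}$ the drift $v^2$ exceeds $2\eta$. Before the first spike, therefore, $v\ge-\sqrt{2\eta}-2\eta$. The two other neurons thus start with $v=O(\sqrt\eta)$.

On time intervals of bounded length, Gronwall's inequality shows that solutions of $\ddot u=-\tilde zu$ with bounded initial data are within $O(\eta)$ of linear functions, together with their derivatives. This has three consequences:

- A neuron starting at $O(\sqrt\eta)$ stays at $O(\sqrt\eta)$ while it waits for a loop pulse.
- A neuron that has just fired does not fire again while it waits, and after a time $\tau\in[1,8]$ it has $v=-1/\tau+O(\eta)$.
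- A neuron placed at $y\in[1/5,2]$ fires after a time $1/y+O(\eta)$.

The spike therefore travels around the loop. The intervals $\tau_j$ between successive spikes in the loop, and their inverses $y_j=1/\tau_j$, obey

$$y_1,y_2=1+O(\sqrt\eta),\qquad y_j=1-\frac1{\tau_{j-1}+\tau_{j-2}}+O(\sqrt\eta),$$

as long as the preceding errors $e_i=|y_i-2/3|$ are at most $2/5$.

The fraction lies between $y_{j-1}/2$ and $y_{j-2}/2$. Hence $e_j\le\frac12\max(e_{j-1},e_{j-2})+O(\sqrt\eta)$, and induction gives

$$e_j\le\tfrac13\,2^{-\lfloor(j-1)/2\rfloor}+O(\sqrt\eta).$$

For small $\eta$ this stays below $2/5$, so the recursion continues forever. Any $k$ consecutive intervals have total length $\frac32k(1+O(\sqrt\eta))+O(1)$, and each neuron emits every third spike. Returning to the original units and using $1\le\eta L$ proves both claims for small $\eta$. ∎

## 4 Cauchy coupling with loops

We derive two competing bounds. An avalanche that stops at $n$ neurons can have a total firing rate of at most order $n$, since otherwise it would recruit more neurons. The loops inside it, however, produce a total rate of order $n\log n$.

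### 4.1 Self-consistent bound on the firing rate

List the neurons $m_1=1,m_2,\dots,m_F$ in the order of their first spike times $t_1\le t_2\le\cdots$, breaking ties by index. Continue the list with the silent neurons, ordered by index. At step $k$, reveal the background column of $m_k$ and all loops through $m_k$.

The first $k-1$ steps determine $m_k$ and whether it fires. If it does, they also determine $t_k$ and all voltages just before $t_k$. To see this, run the network in which only $m_1,\dots,m_{k-1}$ transmit spikes. Given these steps, the unrevealed columns and loops therefore retain their original law.

Let $A_k$ consist of $m_1,\dots,m_k$ and all neurons that share a loop with one of them. Each step reveals a Poisson number of loops with mean at most $q$. With $K=3+4q$, the exponential Markov inequality gives

$$P(|A_k|>Kk)\le e^{-k}. \tag{9}$$

A *probe* is an additional neuron that starts at rest and receives given spike trains through independent weights distributed as $B$. Define

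$$\theta=\arg(\mu+i\sigma)\in(0,\pi),\qquad \gamma=\frac{\theta}{16\pi},\qquad g(r)=P\big(r\,\mathcal C(\mu,\sigma)>1\big).$$

The function $g$ is continuous and increasing, and $g(r)\sim\sigma r/\pi$ as $r\to0$. In Appendix A we show that a probe driven by $k$ trains satisfies

$$P(\text{the probe fires})\ge g(r)-qk/N, \tag{10}$$

$$P\big(v(t^-)\le-1\big)\ge16\gamma-qk/N\quad\text{for each }t. \tag{11}$$

Here $Nr$ is the lower long-time limit of the summed rate of the trains.

We transfer these bounds to the recurrent network by deleting neurons at random. The argument is related to final-size identities for epidemics [15].

**Lemma 3.** *There are $c_1\in(0,1)$ and $C_1>0$ such that:*

*(a) For $n\le c_1N$, $\;P(F\le n,\ N\underline r>C_1n)\le2e^{-n}$.*

*(b) Except with probability $Ce^{-cN}$, for every $k\le\min(F,c_1N)$ at least $2\gamma N$ neurons have $v(t_k^-)\le-1$.*

*Proof.* Put each of the neurons $2,\dots,N$ into a set $D$ with probability $1/2$, independently of everything else. For any event $H$ and any set $A$ determined by the network,

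$$P(H,\ |A|\le Kn)\le2^{Kn}\,P(H,\ D\cap A=\emptyset). \tag{12}$$

The *reduced network* is obtained by deleting $D$ and all loops that meet $D$. Given $D$, the background weights onto $D$ are independent of the reduced network. They define $|D|$ independent probes of its spike trains.

(a) Let $Q$ be the probability, given the spike trains of the full network, that a probe of these trains fires. Suppose that $D\cap A_F=\emptyset$. Then no deleted neuron or loop carries a spike. The reduced network has the same trains and the same $Q$, and all $|D|$ probes are silent. For $0\le Q_0\le1$ it follows that

$$P(Q\ge Q_0,\ D\cap A_F=\emptyset)\le E(1-Q_0)^{|D|}\le e^{-Q_0(N-1)/2}.$$

Take $Q_0=4Kn/(N-1)$. Eqs. (9) and (12) give $P(F\le n,\ Q\ge Q_0)\le2e^{-n}$. If instead $F\le n$ and $Q<Q_0$, Eq. (10) gives $g(\underline r)\le Cn/N$. For small $c_1$ this implies $N\underline r\le C_1n$.

(b) Let $n=\lfloor c_1N\rfloor$ and $k\le\min(F,n)$. If $D\cap A_k=\emptyset$, the reduced network has the same $t_k$ and the same spikes before $t_k$. Up to that time the voltages in $D$ are those of the probes.

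If $qc_1\le8\gamma$, Eq. (11) shows that each probe is at or below rest just before the time $t_k$ of the reduced network with conditional probability at least $8\gamma$. Also, $|D|\ge N/3$ except with exponentially small probability. By Hoeffding's inequality, the probability that fewer than $2\gamma N$ probes are at or below rest is at most $Ce^{-c'N}$, where $c'$ depends only on $\gamma$.

Choose $c_1$ so small that $Kc_1\log2<c'/2$. Eqs. (9) and (12), and a union bound over $k$, prove (b). ∎

### 4.2 Firing rate generated by the loops

Put $c_2=\min(c_1,\gamma)/2$.

**Lemma 4.** *For $\epsilon>0$ there is $c_3>0$ such that, whenever $n\le c_2N$ and $n\le n'\le\min(N,2n/c_2)$,*

$$P(n\le F\le n',\ N\underline r<c_3\,n\log n)\le Cn^{-1/20}.$$

*Proof.* We may assume that $n$ is large.

*Loads.* Define the load of neuron $\ell$ after step $k$ by

$$Y_\ell(k)=\sum_{j\le k}|B_{\ell m_j}|+\text{total weight of the revealed loops through }\ell .$$

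It is at least $\sum_{j\le k}|J_{\ell m_j}|$. Let $S$ be the largest sum of $Y_\ell(n')$ over a set of at most $n'$ neurons. Then

$$S\le n'+\sum_{j\le n'}\sum_\ell|B_{\ell m_j}|\,1_{\{|B_{\ell m_j}|>1/n'\}}+3\sum_{\text{revealed loops}}L. \tag{13}$$

By Eq. (2) and the loop intensity, the probability that some revealed weight exceeds $n^2$ is at most $C/n$. After truncation at $n^2$, the right side has mean at most $Cn\log n$. Hence, except with probability $Cn^{-0.1}\log n$,

$$S\le n^{1.1}. \tag{14}$$

In that case at most $n^{0.7}$ neurons have $Y_\ell(n')>n^{0.4}$.

*Candidates.* Call $\ell$ *light* at step $k$ if $Y_\ell(k-1)\le n^{0.4}$. When $m_k$ fires, call $\ell\notin\{m_1,\dots,m_k\}$ *ready* if it is light and $v_\ell(t_k^-)\le-1$. A step $k\le n$ is *favorable* if $m_k$ fires, $m_k$ is light, and at least $\gamma N$ neurons are ready. This is decided by the preceding steps. If $F\ge n$, and Eq. (14) and the conclusion of Lemma 3(b) hold, all but $n^{0.7}$ of the steps are favorable.

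A *candidate* is a loop revealed at a favorable step $k$ that joins $m_k$ to two ready neurons and has weight in $[n^{0.8},n^{0.9}]$. Given the past, the candidate weights at a favorable step form a Poisson process of intensity $\beta_k\,dL/L^2$, where $\lambda\gamma^2/2\le\beta_k\le\lambda$. Put $\beta_k=0$ at the other steps.

The sum of the candidate weights at step $k$ has conditional mean $(\beta_k/10)\log n$ and conditional variance at most $\lambda n^{0.9}$. By Chebyshev's inequality for martingales, the total candidate weight $W$ satisfies

$$W\ge\frac{\log n}{10}\sum_{k\le n}\beta_k-n \tag{15}$$

except with probability $\lambda n^{-0.1}$.

*Later inputs.* Call a candidate from step $k$ *spoiled* if, for one of its neurons $\ell$,

$$\sum_{k\le j\le n'}|B_{\ell m_j}|+\text{weight of the other loops through $\ell$ not revealed before step }k\ >\ n^{0.4}.$$

Conditioning a Poisson process on one point leaves the law of its other points unchanged (Mecke's formula). Even given all loops, the columns revealed from step $k$ onward are independent and have their original law. The expected number of summands larger than $w$ is therefore at most $C/w$, and the summands below $1/n'$ total at most one. Truncation at $n^{0.4}$ and Markov's inequality show that a candidate is spoiled with probability at most $Cn^{-0.4}\log n$.

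The expected number of candidates is at most $\lambda n^{0.2}$. Except with probability $Cn^{-0.2}\log n$, none is spoiled. The candidates are then disjoint, because each has weight larger than $n^{0.4}$.

*Dynamics.* Suppose that $n\le F\le n'$ and that none of the exceptional events occurs. Consider a candidate of weight $L$. By Eqs. (8) and (14), no neuron fires more than $n^{0.3}$ times in an interval of length $1/L$.

Apart from the candidate itself, each of its neurons receives spikes through weights of absolute sum at most $2n^{0.4}$. The remaining input in such an interval thus has variation at most $2n^{0.7}\le\eta L$, where $\eta$ belongs to $\delta=1/100$. The two ready neurons have not fired before $t_k$ and are at or below rest. By Lemma 2, the candidate fires forever with total rate at least $L/2$.

Hence $N\underline r\ge W/2$. Since at least $n/2$ steps are favorable, Eq. (15) proves the claim with $c_3=\lambda\gamma^2/100$. ∎

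Now take $n'=2n$. For large $n$ we have $c_3n\log n>2C_1n$, so Lemmas 3(a) and 4 give $P(n\le F\le2n)\le Cn^{-1/20}$. Summing over $n,2n,4n,\dots$ yields

$$P(n\le F\le c_2N)\le Cn^{-1/20}.$$

Taking instead $n=\lfloor c_2N\rfloor$ and $n'=N$ gives the lower bound of order $\log N$ on the rate. This proves Theorem 1(i). It also shows that

$$p_-=\lim_{n\to\infty}\liminf_{N\to\infty}P(F\ge n),\qquad p_+=\lim_{n\to\infty}\limsup_{N\to\infty}P(F\ge n). \tag{16}$$

### 4.3 Branching description of small avalanches

By Eq. (16) it suffices to follow a fixed number $n$ of neurons as $N\to\infty$. Fix $0<\delta\le1/100$. If $F\ge n$, we consider only inputs that arrive before $t_n$.

By Eq. (13) with $n'=n$, the probability that $S>M$ tends to zero as $M\to\infty$, uniformly in $N$. We work on the event $S\le M$ and let $M\to\infty$ after $N\to\infty$. Eq. (8) then bounds the norm of every train by $1+M$. Call a background synapse *weak* if $|B|\le h=\delta/[n(1+M)]$, and *visible* otherwise. All weak synapses together give any neuron an input of norm at most $\delta$.

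The loops and visible synapses form a graph of bounded mean degree. Ignoring directions, consider a neighborhood of neuron 1 of any fixed radius. The expected number of multiple edges and cycles in it, other than the loops themselves, is $O(1/N)$. As $N\to\infty$ this neighborhood converges to a branching structure in which each neuron independently has:

- a Poisson number of further loops, with mean $q$ and independent weights of density $2/L^2$ on $L>2$;
- outgoing visible synapses with Poisson intensity $(\sigma/\pi)(1-\epsilon1_{\{B>2\}})\,dB/B^2$ on $|B|>h$.

A *cluster* is a maximal set of neurons connected by loops, possibly a single neuron. Within the neighborhood the clusters form a tree. By Lemma 1(a), weak input alone cannot cause a spike. Each of the first $n$ firing neurons is therefore reached from neuron 1 along a directed path of fewer than $n$ loop synapses and visible synapses.

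It follows that all visible synapses carrying spikes point away from neuron 1. Apart from weak input, **each cluster is driven through at most one synapse, and the cluster of neuron 1 through none**.

For $\epsilon=0$ the clusters are single neurons. By Lemma 1(a) and induction along the tree, each fires at most once, and only if its driving weight satisfies $B/2+\delta\ge1$. In the limit the avalanche is dominated by a branching process with mean offspring number $R_0/(1-\delta)$. For $R_0<1$ and small $\delta$ this process dies out, which proves the last statement of Theorem 1.

### 4.4 Ignition probability and essential singularity

Let $\epsilon>0$, take $\eta$ from Lemma 2, and define

$$\kappa=\frac{2\lambda\sigma}{3\pi}=\frac83\,\epsilon R_0^2 .$$

**Lower bound.** Put $L_1=4/(\eta\delta)$ and let $L_2>L_1$. Call a neuron *fertile* if its cluster is a single loop with weight $L\in[L_1,L_2]$. Its *children* are the neurons that receive, from a member of this loop, a background weight in the range

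$$\frac{1+2\delta}{(2/9-\delta)L}\le B\le\frac1{\delta L}. \tag{17}$$

Other neurons have no children. The weights (17) are smaller than 2, and they are visible for large $M$.

In the limit, the descendants of neuron 1 form a Galton–Watson process. A neuron is fertile with weight in $dL$ with probability $e^{-3q}\lambda\,dL/L^2$. It then has a Poisson number of children with mean

$$\frac{3\sigma L}{\pi}\Big(\frac{2/9-\delta}{1+2\delta}-\delta\Big)>0 .$$

The offspring number $X$ therefore satisfies

$$EX=e^{-3q}(1-O(\delta))\,\kappa\log(L_2/L_1),\qquad E[X(X-1)]\le\lambda\sigma^2L_2 .$$

Choose $L_2$ so that $EX=1+\delta$. The survival probability $s$ is then positive. From $1-s=E(1-s)^X\le1-sEX+\frac12s^2E[X(X-1)]$ we obtain

$$s\ge\frac{2\delta}{\lambda\sigma^2L_2}. \tag{18}$$

Suppose that $F<n$. We claim that the loop of every fertile descendant in the first $n$ generations fires forever, with the bounds of Lemma 2. For neuron 1 this follows directly from that lemma.

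Let a fertile child be driven through a weight (17) by a train $x$ obeying these bounds. Until the child fires, its two partners receive only weak input. By Lemma 1(a) they remain silent with $v\le1$. By Eqs. (6), (7) and (17), the input $z$ of the child from outside its loop satisfies

$$\liminf_{T\to\infty}\frac{\langle z,\varphi_T^2\rangle}{\|\varphi_T\|^2}\ge1+\delta .$$

The child therefore fires, by Lemma 1(b). Moreover, $[z]\le B[x]+\delta\le2/\delta$, so the variation of $z$ in a unit interval is at most $4/\delta=\eta L_1$. Lemma 2 applies to the child's loop, and the claim follows by induction.

Survival for $n$ generations is thus incompatible with $F<n$. Eq. (16) gives $p_-\ge s>0$, which proves Theorem 1(ii). Inserting the value of $L_2$ into Eq. (18) also gives

$$\limsup_{\sigma\to0}\ \kappa\log(1/p_-)\le1+O(\delta). \tag{19}$$

**Upper bound.** Let $\sigma$ be so small that $2q<1$. The limiting clusters are then finite. We assign to each cluster $\mathcal K$ a bound $\rho$ on the norms of its spike trains.

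If $\mathcal K$ is driven through a weight $B$ from a cluster with bound $\rho'$, call $y=B\rho'$ its *drive*. By Lemma 1(a), the cluster is silent unless $y\ge1-\delta$. Let $j$ be its number of loops and $\Lambda$ their total weight, so that $|\mathcal K|=2j+1$.

By Eq. (8), its neurons fire at most $2+\Lambda/4+\sqrt{2(y+\delta)}$ times in a unit interval. The norm of a train is at most $3/2$ times this count. For a single loop with $\Lambda\ge4y/\eta$, Lemmas 1(a) and 2 give a better bound. We may therefore take

$$\rho=\begin{cases}(2/9+\delta)\Lambda,&j=1\text{ and }\Lambda\ge4y/\eta,\\[2pt] \Lambda+6\sqrt y,&\text{otherwise.}\end{cases} \tag{20}$$

For the cluster of neuron 1 this is valid with any $y\ge1-\delta$.

The outgoing weights are dominated by a Poisson process of intensity $(\sigma/\pi)\,dB/B^2$. In this dominating process, the number of clusters that receive a drive of at least $1-\delta$ from $\mathcal K$ is Poisson with mean

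$$Z=\frac{\sigma|\mathcal K|\rho}{\pi(1-\delta)} .$$

Their drives are independent, with $P(y>w)=(1-\delta)/w$ for $w\ge1-\delta$, whatever the value of $\rho$. Giving the first cluster such a drive as well, we obtain a single-type Galton–Watson process that dominates the avalanche.

Its survival probability $s$ satisfies $s\ge p_+>0$ and $s=E(1-e^{-sZ})$. Hence

$$1\le E\min(Z,1/s). \tag{21}$$

By Eq. (20),

$$|\mathcal K|\rho\le6|\mathcal K|\sqrt y+\Big(\frac23+3\delta\Big)\Lambda1_{\{j=1\}}+3\Lambda1_{\{j=1,\ \Lambda<4y/\eta\}}+|\mathcal K|\Lambda1_{\{j\ge2\}} .$$

We estimate the four contributions to Eq. (21) separately, as $\sigma\to0$ at fixed $\delta$. We use the subadditivity of the minimum, the bound $P(j=1,\ \Lambda\in dL)\le\lambda\,dL/L^2$, and

$$\int_2^\infty\min(aL,1/s)\,\frac{dL}{L^2}\le a\Big(1+\log^+\frac1{as}\Big).$$

- The first contribution is $O(\sigma)$, because $y$ is independent of $\mathcal K$ and $E\sqrt y\le2$.
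- The second is at most $(1+O(\delta))\,\kappa\log(1/s)+o(1)$.
- The third is $O(\kappa)$, because $E\log(4y/\eta)$ is finite.
- The fourth is $O(\sigma q^2)\,(1+\log(1/(\sigma s)))$. Here we treat the $j$ weights one at a time and use $E[j^2;\,j\ge2]=O(q^2)$.

Since $\sigma q^2=o(\kappa)$, Eq. (21) implies

$$\liminf_{\sigma\to0}\ \kappa\log(1/p_+)\ge1-O(\delta).$$

Together with Eq. (19), and letting $\delta\to0$, this proves Eq. (4) and completes the proof of Theorem 1. ∎

## 5 Summary

We have compared two ensembles of noise-free QIF networks whose rows and columns have identical Cauchy statistics. With fully independent weights and $\sigma<\sigma_p$, one spike recruits a number of neurons that is bounded in probability, in agreement with [4]. If any fixed positive fraction of the suprathreshold synapses is arranged in the loops of Eq. (3), one spike ignites the network with positive probability at every $\sigma>0$. No inhibitory imbalance prevents this.

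The threshold of [4] therefore cannot be extended from independent weights to weights that are independent within each row and each column. In our example the transition moves to $\sigma=0$, where the ignition probability vanishes faster than any power of $\sigma$. The firing rate of the ignited state has no finite thermodynamic limit. It grows like $\log N$, which is the largest order these statistics allow.

The result uses the unbounded Cauchy tail and the absence of delays and of a refractory period, both of which are features of the model in [4]. A cutoff on weights or rates would truncate the integral $\kappa\int dL/L$. We expect it to restore a positive threshold that decreases only slowly as the cutoff grows, but we have not proved this. Our argument also leaves open the effect of reciprocal pairs, for which the spike intervals lack the contraction found in Lemma 2.

## Appendix A

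**Probe neuron with frozen Cauchy weights**

The $k$ weights of a probe can be coupled to independent Cauchy weights $J_m\sim\mathcal C(\mu/N,\sigma/N)$ so that all of them agree except with probability $qk/N$. It suffices to prove Eqs. (10) and (11) for Cauchy weights, without that correction.

For Eq. (10), put $b_m=\langle x_m,\varphi_T^2\rangle/\|\varphi_T\|^2\ge0$. By Lemma 1(b), the probe fires if $\sum_mJ_mb_m>1$. By the stability of the Cauchy law, this event has probability $g(\sum_mb_m/N)$. Now use Eq. (7) and let $T\to\infty$.

For Eq. (11) we use Lloyd's method of averaging Cauchy disorder by analytic continuation [16], which also underlies the Lorentzian description of QIF populations [17]. The claim is trivial if no spike arrives before $t$.

Otherwise, $v(t^-)$ is a rational function of the weights, composed of translations and of the real Möbius maps of the free dynamics. If all weights lie in the upper half-plane, so does $v(t^-)$. For $\xi>0$ the function $e^{i\xi v(t^-)}$ is then bounded and holomorphic in each weight. The Poisson integral formula, applied to each weight, gives

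$$E\,e^{i\xi v(t^-)}=e^{i\xi\zeta},$$

where $\zeta$ is the value of $v(t^-)$ when every weight equals $(\mu+i\sigma)/N$. Thus $v(t^-)\sim\mathcal C(\operatorname{Re}\zeta,\operatorname{Im}\zeta)$, and

$$P\big(v(t^-)\le-1\big)=\frac{\arg(\zeta+1)}{\pi}.$$

The variable $\omega=\zeta+1$ starts at zero, and each pulse adds a number of argument $\theta$. Between pulses $\dot\omega=\omega^2-2\omega$, so $\frac{d}{dt}\arg\omega=\operatorname{Im}\omega>0$. After the first pulse, $\arg\omega$ therefore remains in $[\theta,\pi)$. Since $\theta/\pi=16\gamma$, this proves Eq. (11).

## Appendix B

**Largest possible order of the firing rate**

By Eq. (8) there is a sequence $T\to\infty$ along which each $x_\ell([0,T])/T$ converges to a finite rate $r_\ell$, with $\sum_\ell r_\ell=N\overline r$. Lemma 1(c) gives

$$2r_\ell\le\Big(\sum_m|J_{\ell m}|\,r_m\Big)^{1/2}.$$

We separate small and large weights by defining

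$$G=\max_m\sum_\ell|J_{\ell m}|\,1_{\{|J_{\ell m}|\le1\}},\qquad H_m=\sum_\ell|J_{\ell m}|^{1/2}\,1_{\{|J_{\ell m}|>1\}} .$$

Summing over $\ell$, and using the subadditivity of the square root and the Cauchy–Schwarz inequality, we find

$$2N\overline r\le\sqrt{NG\cdot N\overline r}+\sqrt{N\overline r\,\textstyle\sum_mH_m^2}.$$

Hence, for every initial state,

$$\overline r\le\frac12\Big(G+\frac1N\sum_mH_m^2\Big).$$

Each column sum in $G$ has independent terms in $[0,1]$ and mean $O(\log N)$. A Chernoff bound and a union bound give $G\le C\log N$ with probability tending to one.

Except with probability $C/N$, no weight exceeds $N^2$ in absolute value. After truncation at that level, independence within a column gives $EH_m^2\le C\log N$: the diagonal terms contribute $O(\log N)$ and the cross terms $O(1)$. Markov's inequality shows that $\sum_mH_m^2/(N\log N)$ is bounded in probability. This proves Theorem 2. ∎
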